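\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MN}{M\mathcal{N}}
\newcommand{\stab}{\xrightarrow{\ \mathcal{S}-\mathcal{L}\ }}
\newcommand{\prob}{\xrightarrow{\ P\ }}

\title{A Short Proof of the Central Limit Theorems for Local Polynomial
Threshold Estimators of Diffusions with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Wang gave stable central limit theorems for the local linear
threshold estimator of the volatility function of a diffusion with jumps,
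one for finite and one for infinite jump activity. We prove both by one
short argument. The Lamperti transform compares the increments of the
process with Brownian increments path by path. What remains is a Brownian
integral carried by a set of times of vanishing length, and its stable
limit follows from the Cauchy--Schwarz inequality. No martingale central
limit theorem is invoked. The argument uses fewer hypotheses and covers
local polynomials of every degree.
\end{abstract}

\section{Introduction}

Option prices and measures of risk depend on the volatility of the
underlying asset, and high-frequency records allow this volatility to be
estimated without a parametric model. The basic model is the diffusion
\[
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t ,
\]
observed at the times $t_i=i\delta$, $0\le i\le n$, where $\delta=T/n$.
Writing $\Delta_iX=X_{t_i}-X_{t_{i-1}}$, one estimates $\sigma^2$ by
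regressing $(\Delta_iX)^2/\delta$ on $X_{t_{i-1}}$. Kernel estimators of
this kind were studied by Florens-Zmirou \cite{fz93}, Jacod \cite{j00} and
Bandi and Phillips \cite{bp}, and local polynomial estimators by Fan and
Zhang \cite{fz}.

Sudden price moves lead to the model
\begin{equation}\label{model}
dX_t=\mu_t\,dt+\sigma(X_{t-})\,dW_t+dJ_t ,
\end{equation}
with a pure jump process $J$; see Bandi and Nguyen \cite{bn}. Mancini
\cite{m} separated the jumps from the Brownian part by discarding the
increments that exceed a threshold. Mancini and Ren\`o \cite{mr} used this
device in a Nadaraya--Watson estimator of $\sigma^2(x)$ and found its mixed
normal limit. Song and Wang \cite{sw} passed to the local linear estimator,
which has better bias properties. Later, Park and Wang \cite{pw} and Kim,
Park and Wang \cite{kpw} developed asymptotics for threshold and bipower
estimators in which the time span may grow.

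The proof in \cite{sw} expands the squared increments by It\^o's formula and
verifies the four conditions of Jacod's stable limit theorem through moment
estimates, the variance condition alone taking five steps. Infinite activity
then requires a second proof, with a third order expansion of the kernel in
two variables. In this paper two observations replace that work.

First, if $F'=1/\sigma$, then $F(X)-W$ has finite variation. The mean value
theorem therefore bounds $\Delta_iX-\sigma(X_{t_{i-1}})\Delta_iW$ on each
path. The same computation controls the design matrix and the effect of the
threshold, for both kinds of jumps. We never take a moment of an increment
of $X$, so we need neither localization of the coefficients nor the
Burkholder--Davis--Gundy inequality.

Second, an estimator with bandwidth $h$ uses the increments of $W$ only
during a total time of order $h$. A fixed random variable depends very
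little on those increments, and this makes the convergence stable. The
precise statement is Lemma \ref{clt}, which we prove directly.

The tools themselves are classical. The Lamperti transform $F$ is commonly
combined with a change of measure to reduce continuous diffusions to Brownian
motion \cite{j98,bknt}. Lemma \ref{clt} is an easy case of the stable limit
theory of Rootz\'en \cite{r} and Jacod \cite{j97}; see also Lindberg and
Rootz\'en \cite{lr}. Elementary bounds for truncated squares are standard
\cite{m,jp}, as is the matrix form of the estimator \cite{fg}. The idea of
factoring out the non-adapted weights and restoring them by stable
convergence is taken from \cite{sw}. Our contribution is the short route
through these tools.

Section 2 contains what we need about stable convergence. Section 3 describes
the model and the estimator and states the theorems. Section 4 proves them.

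\section{Stable convergence and two of its properties}

We work on a filtered probability space $(\Omega,\F,(\F_t)_{t\le T},P)$
satisfying the usual conditions, and $W$ is an $(\F_t)$-Brownian motion.

\medskip
\noindent\textbf{1) Stable convergence to a mixed normal law.}
Let $\Sigma$ be a random nonnegative definite $d\times d$ matrix, and let
$N$ be a standard normal vector independent of $\F$, defined on an extension
of the space. We write $Z_n\stab\MN(0,\Sigma)$ if
$E[\xi f(Z_n)]\to E[\xi f(\Sigma^{1/2}N)]$ for every bounded
$\F$-measurable $\xi$ and every bounded continuous $f$; see \cite{ae}.
By L\'evy's continuity theorem, applied under the measures $\xi\cdot P$ with
$\xi\ge0$ and $E\xi=1$, this is equivalent to
\begin{equation}\label{cf}
E\big[\xi e^{\ii c^\top Z_n}\big]\longrightarrow
E\big[\xi e^{-c^\top\Sigma c/2}\big]
\qquad\text{for all bounded $\xi$ and all $c\in\R^d$.}
\end{equation}
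Convergence \emph{on} an event $A$ means convergence under $P(\cdot\mid A)$.
Replacing $\xi$ by $\xi\one_A$ shows that stable convergence under $P$
implies stable convergence on $A$. We recall the usual Slutsky property.

\begin{lemma}\label{slutsky}
Let $Z_n\stab\MN(0,\Sigma)$. If $G_n\prob G$ are random matrices and
$R_n\prob0$, then $G_nZ_n+R_n\stab\MN(0,G\Sigma G^\top)$.
\end{lemma}

\begin{proof}
Let $\xi\ge0$ be bounded with $E\xi=1$. Apply \eqref{cf} to
$\xi e^{\ii\operatorname{tr}(BG)}$ for each constant matrix $B$. This shows
that $(G,Z_n)$ converges in law to $(G,\Sigma^{1/2}N)$ under $\xi\cdot P$.
Now use the ordinary Slutsky lemma under $\xi\cdot P$.
\end{proof}

\noindent\textbf{2) Brownian integrals over short sets of times.}

\begin{lemma}\label{clt}
Let $\theta^n$ be real predictable processes such that
$\Gamma_n=\int_0^T(\theta^n_s)^2ds$ is finite and converges in probability
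to a finite random variable $\Gamma$. Suppose that the Lebesgue measure of
$\{s\le T:\theta^n_s\neq0\}$ tends to $0$ almost surely. Then for every
bounded real random variable $\xi$,
\[
E\Big[\xi\exp\Big(\ii\int_0^T\theta^n_s\,dW_s\Big)\Big]
\longrightarrow E\big[\xi e^{-\Gamma/2}\big].
\]
\end{lemma}

\begin{proof}
Suppose first that $\Gamma_n\le m$ for all $n$, where $m$ is a constant.
The process
\[
\mathcal E^n_t=\exp\Big(\ii\int_0^t\theta^n_s\,dW_s
+\frac12\int_0^t(\theta^n_s)^2ds\Big)
=1+\ii\int_0^t\mathcal E^n_s\theta^n_s\,dW_s
\]
is bounded by $e^{m/2}$. The integrals $\int_0^Ty_s\,dW_s$ with $y$
predictable and $E\int_0^Ty_s^2ds<\infty$ form a closed subspace of
$L^2(P)$. Choose $y$ to give the orthogonal projection of
$\xi e^{-\Gamma/2}$ onto this subspace. By the It\^o isometry and the
Cauchy--Schwarz inequality,
\[
\big|E[\xi e^{-\Gamma/2}(\mathcal E^n_T-1)]\big|
=\Big|E\int_0^Ty_s\mathcal E^n_s\theta^n_s\,ds\Big|
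\le\sqrt m\,e^{m/2}
\Big(E\int_0^Ty_s^2\one_{\{\theta^n_s\ne0\}}ds\Big)^{1/2}.
\]
The right side tends to $0$ by dominated convergence. Moreover
$e^{-\Gamma/2}\mathcal E^n_T-\exp(\ii\int_0^T\theta^n_s\,dW_s)$ is uniformly
bounded and tends to $0$ in probability. The claim follows.

In general, set $\theta^n$ equal to $0$ once $\int_0^t(\theta^n_s)^2ds$ has
reached $m$. This replaces $\Gamma$ by $\Gamma\wedge m$ and changes the
stochastic integral only on $\{\Gamma_n\ge m\}$. Since
$\limsup_nP(\Gamma_n\ge m)\le P(\Gamma\ge m)$, it remains to let
$m\to\infty$.
\end{proof}

\section{Setting and main results}

The horizon $T$ and the point $x$ are fixed, and $n\to\infty$. Let $X$ be an
adapted c\`adl\`ag process satisfying \eqref{model} with
$J=J_1+\tilde J_2$. Here $J_1$ is any adapted c\`adl\`ag step process with
finitely many jumps in $[0,T]$. The process
\[
\tilde J_{2t}=\int_0^t\!\int_{|z|\le1}z\,[m(ds,dz)-\nu(dz)\,ds]
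\]
is an $(\F_t)$-L\'evy process, possibly zero, with jump measure $m$ and
L\'evy measure $\nu$ on $[-1,1]$. We suppose $\int|z|\,\nu(dz)<\infty$.
This holds whenever the Blumenthal--Getoor index
$\alpha=\inf\{r\ge0:\int|z|^r\nu(dz)<\infty\}$ is less than $1$. Let
$L_X(T,a)$ be the semimartingale local time of $X$ at level $a$, and put
\[
\Omega_x=\{L_X(T,x)>0\}.
\]
We suppose $P(\Omega_x)>0$.

Take a kernel $K$, a deterministic bandwidth $h=h_n$, a deterministic
threshold $\vartheta=\vartheta(\delta)$ and a degree $p\ge0$. Set
\[
u_i=\frac{X_{t_{i-1}}-x}{h},\qquad
Y_i=\frac{(\Delta_iX)^2}{\delta}\one_{\{(\Delta_iX)^2\le\vartheta\}}.
\]
The local polynomial threshold estimator
$\hat\beta=(\hat\beta_0,\dots,\hat\beta_p)^\top$ is the vector $b$ that
minimizes
\[
\sum_{i=1}^nK(u_i)\Big\{Y_i-\sum_{k=0}^pb_k(X_{t_{i-1}}-x)^k\Big\}^2 .
\]
With $\pi(u)=(1,u,\dots,u^p)^\top$ and
$H=\operatorname{diag}(1,h,\dots,h^p)$, the normal equations read
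\begin{equation}\label{normal}
S_nH\hat\beta=\frac\delta h\sum_{i=1}^nK(u_i)\pi(u_i)Y_i,\qquad
S_n=\frac\delta h\sum_{i=1}^nK(u_i)\pi(u_i)\pi(u_i)^\top .
\end{equation}
We put $\hat\beta=0$ if $S_n$ is singular. The local linear estimator
$\hat\sigma_n^2(x)$ is $\hat\beta_0$ for $p=1$.

\begin{ass}\label{a1}
The drift $\mu_t$ is progressively measurable and has bounded paths on
$[0,T]$. The process $X$ and its left limits stay in an open interval
$\mathfrak D\ni x$, on which $\sigma$ is continuously differentiable and
does not vanish. The function $\sigma^2$ is $p+1$ times differentiable
at $x$.
\end{ass}

\begin{ass}\label{a2}
The kernel $K$ is a bounded Borel probability density on $\R$ that has
compact support and is continuous almost everywhere. We write
$K_i^j=\int u^jK(u)^i\,du$.
\end{ass}

\begin{ass}\label{a3}
$h\to0$ and $\delta\log(1/\delta)/h^2\to0$.
\end{ass}

\begin{remark}
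These assumptions hold in the setting of \cite{sw}. There
$\mu_t=\mu(X_{t-})$, the functions $\mu$ and $\sigma$ are smooth,
$\sigma^2>0$, and $K$ is a compactly supported $C^1$ density on
$[0,\infty)$. Extended by zero, such a kernel may jump at the origin, which
Assumption \ref{a2} permits.
\end{remark}

For $p=1$ the bias and variance constants are
\[
B_x=\frac{(\sigma^2)''(x)}2\cdot
\frac{(K_1^2)^2-K_1^1K_1^3}{K_1^2-(K_1^1)^2},\qquad
V_x=\frac{K_2^0(K_1^2)^2+K_2^2(K_1^1)^2-2K_2^1K_1^2K_1^1}
{\big(K_1^2-(K_1^1)^2\big)^2}.
\]
The next two theorems contain Theorems 1 and 2 of \cite{sw}.

\medskip
\noindent\textbf{Jumps of finite activity.}

\begin{theorem}\label{th1}
Let $J=J_1$, and let Assumptions \ref{a1}--\ref{a3} hold with $p=1$. Suppose
that $\vartheta\to0$, $\delta\log(1/\delta)/\vartheta\to0$ and
$h^5=O(\delta)$. Then, on $\Omega_x$,
\begin{equation}\label{main}
\sqrt{\frac h\delta}\,\big(\hat\sigma_n^2(x)-\sigma^2(x)-B_xh^2\big)
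\stab\MN\Big(0,\frac{2\sigma^6(x)}{L_X(T,x)}V_x\Big).
\end{equation}
\end{theorem}

\noindent\textbf{Jumps of infinite activity.}

\begin{theorem}\label{th2}
Let $J=J_1+\tilde J_2$ with $\alpha<1$, and let Assumptions
\ref{a1}--\ref{a3} hold with $p=1$. Suppose that $h=\delta^\phi$ with
$h^5=O(\delta)$, that $\vartheta=\delta^\eta$ with $\eta\in(0,1)$, and that
$\eta(1-\alpha/2)-1/2+\phi/2>0$. Then \eqref{main} holds on $\Omega_x$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\hat L=\frac\delta h\sum_{i=1}^nK(u_i)$. In either theorem the condition
$h^5=O(\delta)$ is equivalent to $h^5\hat L/\delta=O_P(1)$, and on $\Omega_x$
\[
\sqrt{\frac{h\hat L}\delta}\,\big(\hat\sigma_n^2(x)-\sigma^2(x)-B_xh^2\big)
\Longrightarrow\mathcal N\big(0,2\sigma^4(x)V_x\big).
\]
\end{corollary}

\noindent\textbf{Both cases, in any degree.}
We obtain these results from one statement. Put
$\beta_k=(\sigma^2)^{(k)}(x)/k!$ and $\beta=(\beta_0,\dots,\beta_p)^\top$,
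and let
\[
S=\int K\pi\pi^\top du,\qquad S^*=\int K^2\pi\pi^\top du,\qquad
c_p=\int u^{p+1}K(u)\pi(u)\,du .
\]
The matrix $S$ is positive definite because $K$ is a density.

\begin{theorem}\label{th3}
Let Assumptions \ref{a1}--\ref{a3} hold, and suppose that
\begin{enumerate}
\item[\rm(i)] $\vartheta\to0$ and $\delta\log(1/\delta)/\vartheta\to0$;
\item[\rm(ii)] $h^{2p+3}=O(\delta)$;
\item[\rm(iii)] either $\tilde J_2=0$, or there is $r\in(0,1]$ with
$\int|z|^r\nu(dz)<\infty$ and $\vartheta^{1-r/2}\sqrt{h/\delta}\to0$.
\end{enumerate}
Then, on $\Omega_x$,
\begin{equation}\label{general}
\sqrt{\frac h\delta}\,
\Big(H(\hat\beta-\beta)-h^{p+1}\beta_{p+1}S^{-1}c_p\Big)
\stab\MN\Big(0,\frac{2\sigma^6(x)}{L_X(T,x)}S^{-1}S^*S^{-1}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The restriction to $\Omega_x$ is implicit in \cite{sw}, since the limiting
variance is undefined elsewhere. Likewise $T$ is fixed in the theorems of
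\cite{sw}, whose limits involve $L_X(T,x)$ and whose proofs take $T=1$. We
make no claim about $T\to\infty$, which is mentioned in Remark 3.5 there and
studied in \cite{pw}.
\end{remark}

\begin{remark}
Theorem \ref{th2} omits three hypotheses of \cite{sw}:
\[
\eta/2>\phi,\qquad (1-\alpha\eta)-1/2+\phi/2>0,\qquad
\int_{|z|\le\varepsilon}z^2\nu(dz)=O(\varepsilon^{2-\alpha}).
\]
We also need no derivative of $K$, no intensity for $J_1$, and no
independence between $J_1$ and $W$. Theorem \ref{th3} supplies explicit
conditions for the degree $p$ limit that is stated without proof in
\cite[Remark 3.4]{sw}.
\end{remark}

\section{The proof of the main results}

Write $I_i=(t_{i-1},t_i]$, choose $R$ so that $K$ vanishes outside $[-R,R]$,
and set
\begin{gather*}
\rho=\sqrt{\delta\log(1/\delta)},\qquad v=\sqrt\vartheta,\qquad
\ell=\frac{L_X(T,x)}{\sigma^2(x)},\\
a_i=\sigma(X_{t_{i-1}})\Delta_iW,\qquad
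j_i=\sum_{s\in I_i}|\Delta X_s|,\qquad w_i=\one_{\{|u_i|\le R\}} .
\end{gather*}
The letter $C$ denotes a finite \emph{random} constant that does not depend
on $n$, $i$ or $s$. An inequality involving $C$ is asserted for almost every
path, for all $i$, once $n$ is large enough (depending on the path). In
particular we may assume $\delta\le\rho^2\le1$.

With $b_t=\mu_t-\int z\,\nu(dz)$, the model becomes
\begin{equation}\label{fv}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma(X_{s-})\,dW_s+\sum_{s\le t}\Delta X_s,
\qquad \sum_{s\le T}|\Delta X_s|<\infty .
\end{equation}
Besides It\^o calculus, we use two textbook facts.
\begin{enumerate}
\item[(A)] L\'evy's modulus of continuity \cite[Chapter I, \S2]{ry} gives
$\sup_{s\in I_i}|W_s-W_{t_{i-1}}|\le C\rho$.
\item[(B)] For a semimartingale of the form \eqref{fv}, the map
$a\mapsto L_X(T,a)$ has a c\`adl\`ag version, whose jump at $a$ is
$2\int_0^T\one_{\{X_s=a\}}b_s\,ds$. Also, for bounded Borel $\psi$,
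\[
\int_0^T\psi(X_s)\sigma^2(X_s)\,ds=\int\psi(a)L_X(T,a)\,da .
\]
See \cite[Chapter IV, \S7]{p}.
\end{enumerate}
Taking $\psi=\one_{\{x\}}$ shows that $X$ spends no time at $x$, so
$L_X(T,\cdot)$ is continuous at $x$. Hence, with $U_s=(X_s-x)/h$, every
bounded Borel function $g$ with compact support satisfies
\begin{equation}\label{occ}
\frac1h\int_0^Tg(U_s)\,ds
=\int g(u)\frac{L_X(T,x+hu)}{\sigma^2(x+hu)}\,du
\longrightarrow\ell\int g(u)\,du\qquad\text{a.s.}
\end{equation}

The first lemma is the pathwise estimate from which the other two follow.

\begin{lemma}\label{path}
Under Assumption \ref{a1},
\[
\sup_{s\in I_i}|X_s-X_{t_{i-1}}|\le C(\rho+j_i),\qquad
|\Delta_iX-a_i|\le C(\rho^2+j_i).
\]
\end{lemma}

\begin{proof}
Let $F(y)=\int_x^ydz/\sigma(z)$, a $C^2$ function on $\mathfrak D$. By
It\^o's formula and \eqref{fv},
\[
F(X_t)=F(X_0)+W_t
+\int_0^t\Big(\frac{b_s}{\sigma(X_s)}-\frac{\sigma'(X_s)}2\Big)ds
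+\sum_{s\le t}\big(F(X_s)-F(X_{s-})\big).
\]
Each path lies in a compact subinterval of $\mathfrak D$, on which $\sigma$,
$1/\sigma$ and $\sigma'$ are bounded. Thus for $s\in I_i$,
\[
F(X_s)-F(X_{t_{i-1}})=W_s-W_{t_{i-1}}+\varepsilon_s,\qquad
|\varepsilon_s|\le C(\delta+j_i).
\]
By the mean value theorem there is $y$ between $X_{t_{i-1}}$ and $X_s$ with
\[
X_s-X_{t_{i-1}}=\sigma(y)\,(W_s-W_{t_{i-1}}+\varepsilon_s).
\]
Together with (A), this gives the first bound. It follows that
$|\sigma(y)-\sigma(X_{t_{i-1}})|\le C(\rho+j_i)$. Taking $s=t_i$, we get
$|\Delta_iX-a_i|\le C(\rho+j_i)\rho+C(\delta+j_i)$, which gives the second.
\end{proof}

\begin{lemma}\label{design}
Under Assumptions \ref{a1} and \ref{a3}, let $g$ be a bounded Borel function
that has compact support and is continuous almost everywhere. Then
\[
\frac\delta h\sum_{i=1}^ng(u_i)\longrightarrow\ell\int g(u)\,du
\qquad\text{a.s.}
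\]
In particular, $\delta\sum_iw_i\le Ch$.
\end{lemma}

\begin{proof}
Since $g$ is Riemann integrable, it lies between two compactly supported
Lipschitz functions whose integrals are arbitrarily close. We may therefore
assume that $g$ is Lipschitz and vanishes outside some interval $[-A,A]$.

Let $s\in I_i$. By Lemma \ref{path}, one can move from $U_s$ to $u_i$ by a
step of length at most $C\rho/h$ followed by a step of length at most
$Cj_i/h$. Since $\rho/h\to0$, for large $n$ the first step leaves the value
of $g$ unchanged unless $|U_s|\le A+1$. Therefore
\[
|g(u_i)-g(U_s)|\le C\frac\rho h\one_{\{|U_s|\le A+1\}}+C\frac{j_i}h .
\]
Integrating over $I_i$ and summing gives
\[
\Big|\frac\delta h\sum_{i=1}^ng(u_i)-\frac1h\int_0^Tg(U_s)\,ds\Big|
\le C\frac\rho h\cdot\frac1h\int_0^T\one_{\{|U_s|\le A+1\}}ds
+C\frac\delta{h^2}\sum_{s\le T}|\Delta X_s| .
\]
The right side tends to $0$ by Assumption \ref{a3} and \eqref{occ}. Another
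use of \eqref{occ} finishes the proof.
\end{proof}

\begin{lemma}\label{error}
Let $e_i=\delta Y_i-a_i^2$. Under the hypotheses of Theorem \ref{th3},
\[
\frac1{\sqrt{\delta h}}\sum_{i=1}^nw_i|e_i|\prob0 .
\]
\end{lemma}

\begin{proof}
By (A) and (i), $|a_i|\le C\rho\le v/2$. There are finitely many times
$\tau$ at which $J_1$ and $X$ both jump. For the interval $I_i$ containing
such a time, $\Delta_iX\to\Delta X_\tau\ne0$ while $v\to0$. So eventually
$Y_i=0$ and $|e_i|=a_i^2$. These intervals contribute at most $C\rho^2$ to
the sum.

In any other interval, every jump of $X$ equals the simultaneous jump of
$\tilde J_2$. Put $\zeta_i=\sum_{s\in I_i}|\Delta\tilde J_{2s}|^r$, taking
$r=1$ if $\tilde J_2=0$. Since $r\le1$ and $|\Delta\tilde J_2|\le1$, we have
$j_i\le\zeta_i$ and $j_i^r\le\zeta_i$. With $d_i=\Delta_iX-a_i$, we claim that
\[
|e_i|\le2|a_i||d_i|+(|d_i|\wedge2v)^2 .
\]
Indeed, if $|a_i+d_i|\le v$, then $|d_i|\le2v$ and $e_i=2a_id_i+d_i^2$.
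Otherwise $|d_i|>v/2\ge|a_i|$ and $|e_i|=a_i^2\le|a_i||d_i|$. Now Lemma
\ref{path} and the inequality $(j_i\wedge v)^2\le v^{2-r}j_i^r$ give
$|e_i|\le C\rho^3+C(\rho+v^{2-r})\zeta_i$. Since $\sum_iw_i\le Ch/\delta$,
\begin{equation}\label{sum}
\sum_{i=1}^nw_i|e_i|\le C\Big(\rho^2+\rho^3\frac h\delta
+(\rho+v^{2-r})\sum_{i=1}^nw_i\zeta_i\Big).
\end{equation}

Next, $\sum_iw_i\zeta_i=O_P(h)$. To see this, note that $\zeta_i$ is
independent of $\F_{t_{i-1}}$ and has mean $\delta\int|z|^r\nu(dz)$, while
$w_1,\dots,w_i$ are $\F_{t_{i-1}}$-measurable. For each constant $A$,
therefore,
\[
E\sum_{i=1}^nw_i\zeta_i\one_{\{\delta(w_1+\dots+w_i)\le Ah\}}
\le Ah\int|z|^r\nu(dz).
\]
By Lemma \ref{design}, the probability that one of these indicators vanishes
tends to $0$ as $A\to\infty$, uniformly in $n$. Markov's inequality gives the
assertion.

Divide \eqref{sum} by $\sqrt{\delta h}$ and write $\lambda=\log(1/\delta)$.
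The result is
\[
O_P\Big(\frac\rho h\sqrt{h\lambda}+\sqrt{h\lambda^3}+\sqrt{h\lambda}
+\vartheta^{1-r/2}\sqrt{h/\delta}\Big),
\]
where the last two terms are absent if $\tilde J_2=0$. The first three terms
tend to $0$, because $\rho/h\to0$ and (ii) implies $h\lambda^3\to0$. The last
tends to $0$ by (iii).
\end{proof}

\subsection{The proof of Theorem \ref{th3}}

\noindent\textbf{First step: the Brownian term.} We show that
\begin{equation}\label{M}
M_n:=\sqrt{\frac\delta h}\sum_{i=1}^nK(u_i)\pi(u_i)\sigma^2(X_{t_{i-1}})
\Big(\frac{(\Delta_iW)^2}\delta-1\Big)
\stab\MN\big(0,2\sigma^4(x)\ell S^*\big).
\end{equation}
Fix $c\in\R^{p+1}$ and put
$q_i=\sqrt{\delta/h}\,K(u_i)\,c^\top\pi(u_i)\,\sigma^2(x+hu_i)$. This
variable is $\F_{t_{i-1}}$-measurable, and for large $n$ it is bounded by a
deterministic multiple of $\sqrt{\delta/h}$. By It\^o's formula,
\[
c^\top M_n=\int_0^T\theta^n_s\,dW_s,\qquad
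\theta^n_s=\frac{2q_i}\delta(W_s-W_{t_{i-1}})\quad\text{for }s\in I_i .
\]
The set $\{s:\theta^n_s\ne0\}$ has measure at most
$\delta\sum_iw_i\le Ch\to0$. Furthermore,
\[
\int_0^T(\theta^n_s)^2ds=\sum_{i=1}^nq_i^2\kappa_i,\qquad
\kappa_i=\frac4{\delta^2}\int_{I_i}(W_s-W_{t_{i-1}})^2ds .
\]
Each $\kappa_i$ is independent of $\F_{t_{i-1}}$ and has mean $2$. By
scaling, its variance is a finite constant that depends on neither $i$ nor
$n$. The terms $q_i^2(\kappa_i-2)$ are thus orthogonal, and
\[
E\Big(\sum_{i=1}^nq_i^2(\kappa_i-2)\Big)^2
=O\Big(n\frac{\delta^2}{h^2}\Big)=O\Big(\frac\delta{h^2}\Big)\to0 .
\]
Lemma \ref{design} and the continuity of $\sigma$ give
$\sum_iq_i^2\to\sigma^4(x)\ell\,c^\top S^*c$ almost surely. So Lemma
\ref{clt} applies with $\Gamma=2\sigma^4(x)\ell\,c^\top S^*c$, and \eqref{M}
follows from \eqref{cf}.

\medskip
\noindent\textbf{Second step: the normal equations.} By the definition of
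$e_i$,
\[
Y_i=\sigma^2(x+hu_i)
+\sigma^2(X_{t_{i-1}})\Big(\frac{(\Delta_iW)^2}\delta-1\Big)
+\frac{e_i}\delta .
\]
By Taylor's theorem, uniformly in $|u|\le R$,
\[
\sigma^2(x+hu)=\pi(u)^\top H\beta
+h^{p+1}\big(\beta_{p+1}u^{p+1}+o(1)\big).
\]
We now work on $\Omega_x$. By Lemma \ref{design}, $S_n\to\ell S$ almost
surely, so $S_n$ is eventually invertible and
$S_n^{-1}\to\ell^{-1}S^{-1}$. Insert the last two displays in
\eqref{normal}. Apply Lemma \ref{design} to the terms of order $h^{p+1}$ and
Lemma \ref{error} to the $e_i$. This yields
\[
\sqrt{\frac h\delta}\,S_nH(\hat\beta-\beta)
=\sqrt{\frac{h^{2p+3}}\delta}\,\big(\beta_{p+1}\ell c_p+o_P(1)\big)
+M_n+o_P(1).
\]
By (ii), the left side of \eqref{general} therefore equals
$S_n^{-1}M_n+o_P(1)$. By \eqref{M} and Lemma \ref{slutsky}, it converges
stably to $\MN(0,2\sigma^4(x)\ell^{-1}S^{-1}S^*S^{-1})$. Since
$\ell^{-1}=\sigma^2(x)/L_X(T,x)$, this is \eqref{general}. \qed

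\subsection{The proof of Theorems \ref{th1} and \ref{th2} and of Corollary
\ref{cor}}

The hypotheses of Theorem \ref{th1} are those of Theorem \ref{th3} with
$p=1$ and $\tilde J_2=0$. In Theorem \ref{th2}, condition (ii) is assumed,
and (i) holds because $0<\eta<1$. For (iii), choose $r\in(\alpha,1)$ so close
to $\alpha$ that $\eta(1-r/2)-1/2+\phi/2>0$.

For $p=1$, the first row of $S^{-1}$ is
$(K_1^2,-K_1^1)/(K_1^2-(K_1^1)^2)$, and $c_1=(K_1^2,K_1^3)^\top$. Hence the
first entry of $\beta_2S^{-1}c_1$ is $B_x$, and the upper left entry of
$S^{-1}S^*S^{-1}$ is $V_x$. The first coordinate of \eqref{general} is thus
\eqref{main}, which proves both theorems.

Finally, Lemma \ref{design} gives $\hat L\to\ell$ almost surely, and
$0<\ell<\infty$ on $\Omega_x$. This shows that the two bandwidth conditions
in Corollary \ref{cor} are equivalent. Multiplying \eqref{main} by
$\hat L^{1/2}$ and using Lemma \ref{slutsky} gives the normal limit. \qed

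\begin{remark}
In the closed formula \cite[(15)]{sw} for $\hat\sigma^2_n(x)$, the auxiliary
sums run over $X_{t_1},\dots,X_{t_n}$, whereas the least squares problem
\cite[(13)]{sw} leads to $X_{t_0},\dots,X_{t_{n-1}}$, as in \eqref{normal}.
The theorems hold for either reading. The shift changes each normalized
auxiliary sum by $O(\delta/h)$. On $\Omega_x$ all the sums in \eqref{normal}
are $O_P(1)$ and $\det S_n\to\ell^2\det S>0$. So the estimator changes by
$O_P(\delta/h)=o_P(\sqrt{\delta/h})$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{ae} Aldous, D.\,J. and Eagleson, G.\,K. (1978). On mixing and
stability of limit theorems. \emph{Ann. Probab.} \textbf{6}, 325--331.

\bibitem{bn} Bandi, F.\,M. and Nguyen, T.\,H. (2003). On the functional
estimation of jump-diffusion models. \emph{J. Econometrics} \textbf{116},
293--328.

\bibitem{bp} Bandi, F.\,M. and Phillips, P.\,C.\,B. (2003). Fully
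nonparametric estimation of scalar diffusion models. \emph{Econometrica}
\textbf{71}, 241--283.

\bibitem{bknt} Ben Alaya, M., Kebaier, A., Ngo, H.-L. and Tran, N.\,K.
(2026). A stable central limit theorem for the discrete approximation of
occupation integrals with bounded-variation integrands. arXiv:2612.41142.

\bibitem{fg} Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial
Modelling and Its Applications}. Chapman and Hall, London.

\bibitem{fz} Fan, J. and Zhang, C. (2003). A reexamination of diffusion
estimators with applications to financial model validation. \emph{J. Amer.
Statist. Assoc.} \textbf{98}, 118--134.

\bibitem{fz93} Florens-Zmirou, D. (1993). On estimating the diffusion
coefficient from discrete observations. \emph{J. Appl. Probab.} \textbf{30},
790--804.

\bibitem{j97} Jacod, J. (1997). On continuous conditional Gaussian
martingales and stable convergence in law. \emph{S\'eminaire de
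Probabilit\'es XXXI}, Lecture Notes in Math. \textbf{1655}, 232--246.

\bibitem{j98} Jacod, J. (1998). Rates of convergence to the local time of a
diffusion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{34},
505--544.

\bibitem{j00} Jacod, J. (2000). Non-parametric kernel estimation of the
coefficient of a diffusion. \emph{Scand. J. Statist.} \textbf{27}, 83--96.

\bibitem{jp} Jacod, J. and Protter, P. (2012). \emph{Discretization of
Processes}. Springer, Heidelberg.

\bibitem{kpw} Kim, J., Park, J.\,Y. and Wang, B. (2021). Estimation of
volatility functions in jump diffusions using truncated bipower increments.
\emph{Econometric Theory} \textbf{37}, 926--958.

\bibitem{lr} Lindberg, C. and Rootz\'en, H. (2013). Error distributions for
random grid approximations of multidimensional stochastic integrals.
\emph{Ann. Appl. Probab.} \textbf{23}, 834--857.

\bibitem{m} Mancini, C. (2009). Non-parametric threshold estimation for
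models with stochastic diffusion coefficient and jumps. \emph{Scand. J.
Statist.} \textbf{36}, 270--296.

\bibitem{mr} Mancini, C. and Ren\`o, R. (2011). Threshold estimation of
Markov models with jumps and interest rate modeling. \emph{J. Econometrics}
\textbf{160}, 77--92.

\bibitem{pw} Park, J.\,Y. and Wang, B. (2021). Nonparametric estimation of
jump diffusion models. \emph{J. Econometrics} \textbf{222}, 688--715.

\bibitem{p} Protter, P. (2004). \emph{Stochastic Integration and
Differential Equations}, 2nd ed. Springer, Berlin.

\bibitem{ry} Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and
Brownian Motion}, 3rd ed. Springer, Berlin.

\bibitem{r} Rootz\'en, H. (1980). Limit distributions for the error in
approximations of stochastic integrals. \emph{Ann. Probab.} \textbf{8},
241--251.

\bibitem{sw} Song, Y. and Wang, H. (2017). Central limit theorems of local
polynomial threshold estimators for diffusion processes with jumps.
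arXiv:1702.00907.

\end{thebibliography}

\end{document}
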